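# How Rarely Can Good-Turing Be Beaten? Competitive Estimation Beyond the Permutation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Good-Turing estimators are known to be nearly as accurate as any estimator that ignores the labels of the symbols. We compare them with estimators that may use the labels in any way. With Poisson sampling of mean $n$ and any $\varepsilon\gg n^{-1/3}$, no estimator improves by $\varepsilon$ on the expected KL loss of the Good-Turing estimator of Orlitsky and Suresh on more than a fraction $\exp(-(1+o(1))\,n\varepsilon/\log n)$ of the relabelings of any distribution. The bound is uniform in the alphabet size, and in the worst case over alphabets its exponent is exact.

The result follows from a formula for the value of label information. Let an oracle know the distribution, see the sample, and reveal both the multiset of probabilities and $b$ nats about a uniformly random labeling. For $b\gg n^{1/3}\log^{4/3}n$, the largest reduction in loss that the $b$ nats can give, over all alphabets and multisets, is $(1+o(1))\frac bn\log\max(n,n^2/b^2)$. It follows that one can compete, uniformly in the alphabet size, with all partitions whose parts contain an $e^{-b}$ fraction of each permutation class they meet if and only if $b=o(n/\log n)$. We also find this threshold for alphabets of size $k\gg n$.

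## 1 Introduction

### 1.1 Background

When the alphabet is much larger than the sample, every distribution estimator has a large worst-case KL loss. Orlitsky and Suresh [16] therefore measured an estimator against a restricted oracle. One of their oracles knows the distribution up to a permutation of the symbols. The other knows it exactly but must be *natural*, giving equal probabilities to symbols with equal counts. They showed that a version of the Good-Turing estimator [7] comes within $O(n^{-1/3})$ of both, whatever the alphabet size.

Both restrictions keep the competitor from using the labels. Real competitors do use them, through spelling, embeddings, or a model trained on another corpus. Some restriction is unavoidable, since the estimator that always outputs $p$ is perfect on $p$. But that estimator succeeds on only one relabeling of $p$, which suggests two questions.

1. If the competitor is completely unrestricted, on how many relabelings of a distribution can it beat Good-Turing?
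2. How much can an oracle know before data-driven estimators stop being competitive?

The second question was raised in [16], where knowledge of the multiset was shown to be harmless and knowledge of everything was not. We answer both questions, measuring knowledge by how much it narrows down the possible labelings. In the ranges stated in Section 3, the leading constants are exact.

### 1.2 Prior work

Orlitsky and Suresh proved a regret of $(3+o(1))n^{-1/3}$ for their Good-Turing estimator under Poisson sampling, and $\tilde O(n^{-1/2})$ for the estimator of [2] with exactly $n$ samples. Both bounds are uniform in the alphabet size $k$. They also proved a lower bound of $\tilde\Omega(\min(k/n,n^{-2/3}))$ against the permutation oracle. Han, Niles-Weed, Shen and Wu [11] showed that under Poisson sampling a nonparametric maximum likelihood estimator (NPMLE) has regret $O(n^{-2/3}\log^{14}(nk))$ against that oracle. Distribution-dependent bounds appear in [12], and $\ell_1$ loss is treated in [20]. In all these comparisons the competitor is blind to the labels. Estimation with particular kinds of side information is studied in [4].

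Allowing every competitor but excluding a small set of distributions goes back to Le Cam [13]. It was developed for compression by Rissanen [17] and by Merhav and Feder [15], and for estimation by Barron and Hengartner [5]. The information-theoretic arguments control the loss summed over sample sizes. They do not control one given sample size, where a single bit can be worth a constant (Example 4).

Our upper bound combines several known ideas. It reduces to single symbols as in the Wyner-Ziv converse [21], and then uses a strong data-processing inequality [3], as is done for distributed estimation in [22]. It compares a random permutation with a product distribution, a theme of [8, 10, 11, 14], after rounding the probabilities to about $n^{1/3}$ levels, as in [1]. The comparison needed here must survive conditioning on arbitrary side information and must be free of $k$, and we prove it directly.

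## 2 Competitive formulation

### 2.1 Partitions

Logarithms are natural, and $f\gg g$ means $f/g\to\infty$ as $n\to\infty$. Let $\Delta_k$ be the set of distributions on $[k]$. The sample $X$ consists of independent draws from $p$, either exactly $n$ of them or a Poisson number with mean $n$. Our results hold in both models.

The loss of an estimator $q$ is $r_n(q,p)=\mathbb E\,D(p\|q(X))$, and the min-max loss of a set $A$ is $r_n(A)=\inf_q\sup_{p\in A}r_n(q,p)$. As in [16], the competitive regret for a partition $\mathbb P$ of $\Delta_k$ is
$$r_n^{\mathbb P}(q,\Delta_k)=\sup_{A\in\mathbb P}\ \sup_{p\in A}\big(r_n(q,p)-r_n(A)\big),\qquad r_n^{\mathbb P}(\Delta_k)=\inf_q r_n^{\mathbb P}(q,\Delta_k).$$

A *permutation class* $P$ is the set of all relabelings of one distribution, and $\mathbb P_\sigma$ is the partition into these classes. Let $U$ be the uniform prior on $P$, and let $q^P$ be the posterior mean under $U$. The estimator $q^P$ is natural and has the same loss throughout $P$. Hence [16, proof of Lemma 9]
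$$r_n(q^P,p)=r_n(P)=\min_q\mathbb E_{p'\sim U}\,r_n(q,p')\qquad\text{for all }p\in P.\tag{1}$$

### 2.2 Oracles with label information

An *oracle* for $P$ consists of a prior $\Pi$ on $P$ and a list $q^1,\dots,q^M$ of arbitrary estimators. Its *size* is $D(\Pi\|U)+\log M$, and its *advantage* is
$$r_n(P)-\mathbb E_{p\sim\Pi}\,\mathbb E_{X}\min_{j\le M}D(p\|q^j(X)).$$
The prior represents knowledge held in advance. The list represents advice given with full knowledge of both $p$ and $X$.

Let $\alpha_n(k,b)$ be the supremum of the advantage over all classes on at most $k$ symbols and all oracles of size at most $b$. We write $k=\infty$ when all finite alphabets are allowed.

## 3 Results

Define
$$\kappa=\log\Big(e+\frac kn\Big),\qquad \Lambda_0=\min\Big(\log n,\ \log\frac{n\kappa}{b}\Big),\qquad \Lambda_1=2\log\frac nb,\qquad \Lambda=\max(1,\Lambda_0,\Lambda_1).$$
For $k=\infty$, we have $\Lambda_0=\log n$. The term $\Lambda_0$ comes from the unseen symbols and $\Lambda_1$ from the seen ones.

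**Theorem 1.** *There are absolute constants $C,n_0$ such that for all $n\ge n_0$, $k\le\infty$ and $b>0$,*
$$\alpha_n(k,b)\le\frac{(\Lambda+C\sqrt\Lambda)\,b}{n}+\frac{C\log^{7/3}n}{n^{2/3}}.$$
*If $k\ge n$, $b\gg n^{1/3}\log^{4/3}n$ and $\Lambda\to\infty$, then*
$$\alpha_n(k,b)=(1+o(1))\frac{b\Lambda}{n}.$$

Applying the upper bound with $b+\sqrt n$ in place of $b$ gives, uniformly in $b\ge0$,
$$\alpha_n(\infty,b)\le(1+o(1))\frac{(b+\sqrt n)\log n}{n}.\tag{2}$$
This bound is affine in $b$, so it can be averaged. Let $p\sim U$, and let $O$ be any side information that is independent of $X$ given $p$, such as a pretrained model. Taking $\Pi$ to be the posterior given $O$ shows that $O$ lowers the loss by at most the right side of (2), with $b=I(O;p)$.

For the next two theorems let
$$\lambda=\min\big(\log n,\ \log\log(k/n)\big).$$
Thus $\lambda=\log n$ for $k=\infty$, and $\lambda\sim\log\log n$ for $k=n^c$ with $c>1$. We consider two regimes:

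- **(R1)** $k=\infty$ and $\varepsilon\gg n^{-1/2}\log n$.
- **(R2)** $k\gg n$ and $\varepsilon>0$ is fixed.

Fix an estimator $q^*$ whose regret against $\mathbb P_\sigma$ is at most $\rho_n$ on all alphabets of size at most $k$. The largest fraction of a class on which it can be beaten by $\varepsilon$ is
$$F_n(k,\varepsilon)=\sup_{P,\,q}\frac{|\{p\in P:\ r_n(q,p)\le r_n(q^*,p)-\varepsilon\}|}{|P|}.$$
Here $P$ ranges over the classes on at most $k$ symbols, and $q$ over all estimators.

**Theorem 2.** *Let $\varepsilon\gg\rho_n$. In regimes (R1) and (R2),*
$$F_n(k,\varepsilon)=\exp\Big(-(1+o(1))\frac{n\varepsilon}{\lambda}\Big).$$
*For every $k$, if $\varepsilon\gg\rho_n+n^{-2/3}\log^{7/3}n$, then $F_n(k,\varepsilon)\le\exp(-(\frac34-o(1))\,n\varepsilon/\log n)$.*

By the bounds quoted in Section 1.2, the exact exponent in (R1) holds for Good-Turing when $\varepsilon\gg n^{-1/3}$, and for the estimator of [2] when $\varepsilon\ge n^{-1/2+c}$ with $c>0$ fixed. The last statement covers the NPMLE when $k$ is polynomial in $n$ and $\varepsilon\ge n^{-2/3}\log^{15}n$. Each of these applies in the sampling model of the quoted bound.

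Call a partition of $\Delta_k$ *$b$-coarse* if each part contains at least an $e^{-b}$ fraction of every permutation class that it meets. Thus $\mathbb P_\sigma$ is $0$-coarse, and the partition into singletons is $\log k!$-coarse. Let $\bar r_n(k,b)$ be the supremum of the competitive regret over $b$-coarse partitions on at most $k$ symbols.

**Theorem 3.** *For every $b$-coarse partition $\mathbb P$ of $\Delta_k$,*
$$r_n^{\mathbb P}(q^*,\Delta_k)\le\rho_n+\alpha_n(k,b).$$
*In regimes (R1) and (R2), if $\varepsilon\gg\rho_n$, then $\bar r_n(k,n\varepsilon/\lambda)=(1+o(1))\varepsilon$. In particular, for $k\gg n$, including $k=\infty$,*
$$\bar r_n(k,b)\to0\quad\text{if and only if}\quad b=o(n/\lambda).$$

The following example, a form of secret sharing [18], shows that a bound on the number of parts cannot replace the bound on their sizes. It also shows that Theorem 1 has no analogue for arbitrary classes of distributions.

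**Example 4.** Take exactly $n$ samples, and let the alphabet be $\mathbb F^2$ for a finite field $\mathbb F$. For $j\in\{0,1\}$, let $C_j$ consist of the uniform distributions on the graphs of $x\mapsto jx^n+f(x)$, where $\deg f<n$. Keep $n$ fixed and let $|\mathbb F|\to\infty$.

With probability $1-O(1/|\mathbb F|)$, the sample is consistent with exactly one member of each $C_j$. Using the uniform distribution otherwise shows that $r_n(C_j)\to0$. The two consistent members are equally likely and almost disjoint, so $r_n(C_0\cup C_1)\ge\log2-o(1)$. The partition into $C_0$, $C_1$ and the rest therefore has regret at least $\log 2-o(1)$.

Section 4 proves the upper bound in Theorem 1, and Section 5 proves the lower bound. Section 6 derives Theorems 2 and 3.

## 4 Upper bound

The idea is that a symbol's count confines its probability to a short interval, and within that interval one nat buys at most about $\Lambda/n$. To add this up over symbols, we need the symbols to be nearly independent given the sample.

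Throughout this section $n$ is large and $O(\cdot)$ hides absolute constants. We fix a class $P$ on at most $k$ symbols and an oracle of size at most $b$. We may assume $b\ge n^{1/3}$, since the bound at $b=n^{1/3}$ covers smaller $b$ after enlarging $C$. Hence $\Lambda\le\frac43\log n$.

### 4.1 Preliminaries

Let $\theta_x=np_x$, let $N_x$ be the count of $x$, and let $\Phi_t$ be the number of symbols with count $t$. Write $\mathrm{poi}(\theta;t)=e^{-\theta}\theta^t/t!$. The sequence $\mathrm{poi}(m;m)$ decreases in $m$ and is at least $1/(e\sqrt m)$ for $m\ge1$.

In both sampling models, $\mathbb EN_x=\theta_x$, $\Pr(N_x=0)\le e^{-\theta_x}$, and the events $\{N_x=0\}$ have nonpositive pairwise covariances. Multinomial counts are Poisson counts conditioned on their sum, so in both models
$$\Pr(N_x=t_x\text{ for all }x)\le e\sqrt n\prod_x\mathrm{poi}(\theta_x;t_x).\tag{3}$$

For $u,v\ge0$ let $d(u,v)=u\log\frac uv-u+v$. This function is jointly convex and homogeneous, and hence subadditive: $d(u+u',v+v')\le d(u,v)+d(u',v')$. It satisfies $d(u,v)\le(u-v)^2/v$ and
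$$d(u',c)=d(u',u)+d(u,c)+(u'-u)\log\frac uc.\tag{4}$$

**Lemma 5.** *(i) $(\sqrt u-\sqrt v)^2\le d(u,v)\le(3+\log^+\frac uv)(\sqrt u-\sqrt v)^2$.*

*(ii) If $0<2\delta\le\gamma\le1$ and $u\le u'\le e^\delta u$, then $d(u',c)\le(1+\gamma)d(u,c)+8\delta^2u/\gamma$ for all $c\ge 0$.*

*Proof.* (i) With $s=\sqrt{u/v}$, we have $d(u,v)/v=2s^2\log s-s^2+1$. The lower bound follows from $\log s\ge1-1/s$. For $s\le1$, the inequality $\log s\le s-1$ gives the upper bound $(2s+1)(s-1)^2$. For $s\ge1$, write $s^2\log s=(s-1)^2\log s+(2s-1)\log s$ and apply $\log s\le s-1$ to the last term.

(ii) We may assume $u,c>0$. Let $y=\log(u/c)$ and $s=(u'-u)/(\gamma u)$, so that $0\le s<2\delta/\gamma\le1$. Minimizing over $y$,
$$(1-s)y+e^{-y}\ge(1-s)(1-\log(1-s))\ge1-s^2.$$
Since $d(u,c)=u(y-1+e^{-y})$, it follows that
$$(u'-u)y=\gamma usy\le\gamma d(u,c)+\gamma us^2\le\gamma d(u,c)+4\delta^2u/\gamma.$$
Also $d(u',u)\le4\delta^2u$. Substituting both bounds in (4) proves the claim. ∎

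The next lemma is the strong data-processing inequality that determines the constants.

**Lemma 6.** *Let $g\ge0$ be a function on a finite set, with $(\sqrt{g(z)}-\sqrt{g(z')})^2\le\eta$ for all $z,z'$. Then for all distributions $\mu,\nu$ on this set,*
$$d(\mathbb E_\mu g,\mathbb E_\nu g)\le\eta\,D(\mu\|\nu).$$

*Proof.* We may assume that $g$ is not constant. Let $g_0<g_1$ be its extreme values and let $u(s)=(1-s)g_0+sg_1$. Write $\mathbb E_\mu g=u(s)$ and $\mathbb E_\nu g=u(s_0)$. By data processing, $D(\mu\|\nu)$ is at least the binary divergence $\mathrm{kl}(s\|s_0)$. The case $s_0\in\{0,1\}$ is immediate.

Otherwise, $d(u(s),u(s_0))$ and $\mathrm{kl}(s\|s_0)$ vanish at $s=s_0$ together with their first derivatives in $s$. Their second derivatives are $(g_1-g_0)^2/u(s)$ and $1/(s(1-s))$. By Cauchy-Schwarz,
$$\frac{u(s)}{s(1-s)}=\frac{g_0}{s}+\frac{g_1}{1-s}\ge(\sqrt{g_0}+\sqrt{g_1})^2.$$
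The ratio of the second derivatives is therefore at most $(\sqrt{g_1}-\sqrt{g_0})^2\le\eta$. ∎

### 4.2 Separating seen and unseen symbols

Let $p\sim\Pi$, let $W$ be the index of the best estimator in the list, and let $V=(X,W)$. We use $\Pr$ and $\mathbb E$ for this experiment, and $Q$ for the law of $(p,X)$ when $p\sim U$.

Let $m_x=\mathbb E[\theta_x|V]$, and let $\bar m$ be the average of $m_x$ over the unseen symbols. For positive constants $a_1,a_2,\dots$ to be chosen in Section 4.5, define
$$G_0=\mathbb E\sum_{x:N_x=0}d(m_x,\bar m),\qquad G_1=\mathbb E\sum_{x:N_x\ge1}d(m_x,a_{N_x}).$$

**Lemma 7.** *The advantage is at most $(G_0+G_1+\log n+1)/n$.*

*Proof.* Let $S=\sum_{x:N_x=0}\theta_x$ and $a_0=1+\mathbb ES$. Put $\hat\theta_x=a_{N_x}$ for seen symbols and $\hat\theta_x=a_0/\Phi_0$ for unseen ones. The estimator $\hat q=\hat\theta/\sum_x\hat\theta_x$ has the same loss throughout $P$, so this loss is at least $r_n(P)$. Hence
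$$
\begin{aligned}
n\cdot\text{advantage}
&\overset{(a)}{\le}n\,\mathbb E D(p\|\hat q)-n\,\mathbb E D(p\|m/n)\\
&\overset{(b)}{\le}\mathbb E\sum_x\big(d(\theta_x,\hat\theta_x)-d(\theta_x,m_x)\big)\\
&\overset{(c)}{=}\mathbb E\sum_xd(m_x,\hat\theta_x)\ \overset{(d)}{\le}\ G_1+G_0+\mathbb E\,d(S,a_0).
\end{aligned}
$$
Here $(a)$ holds because the posterior mean is the best estimator that is a function of $V$. Step $(b)$ uses $\sum_xd(\theta_x,\hat\theta_x)=nD(p\|\hat q)+d(n,\sum_x\hat\theta_x)$ and $\sum_x m_x=n$. Step $(c)$ is (4). For $(d)$, by (4) the unseen symbols contribute $\sum d(m_x,\bar m)+d(\mathbb E[S|V],a_0)$ when $\Phi_0>0$, and $d$ is convex.

The law of $S$ is the same for all $p\in P$, and
$$\mathrm{Var}(S)\le\sum_x\theta_x^2\Pr(N_x=0)\le\log n\cdot\mathbb ES+\sum_{x:\theta_x>\log n}\theta_x^2e^{-\theta_x}\le a_0\log n.$$
Therefore $\mathbb E\,d(S,a_0)\le(\mathrm{Var}(S)+1)/a_0\le\log n+1$. ∎

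We split the oracle's information in the same way. Let $Y=(\theta_x)_{x:N_x\ge1}$ and $Y'=(\theta_x)_{x:N_x=0}$. Let $R$ be the multiset of entries of $Y'$, which is determined by $Y$. The likelihood of $X$ depends only on $Y$. Hence under $Q$, given $(X,Y)$, the vector $Y'$ is a uniformly random arrangement of $R$. Define
$$b_1=\mathbb E\,D(\Pr\nolimits_{Y|V}\|Q_{Y|X}),\qquad K=D(\Pr\nolimits_{Y'|V,Y}\|Q_{Y'|X,Y}),\qquad b_0=\mathbb EK.$$

**Lemma 8.** *$b_0+b_1\le b$. Moreover, $\mathbb E[K|R]\le b$ for every value of $R$.*

*Proof.* By the chain rule,
$$b_0+b_1=\mathbb E\log\frac{\Pr(p|X,W)}{Q(p|X)}=I(p;W|X)+D(\Pi\|U)-D(\Pr\nolimits_X\|Q_X)\le\log M+D(\Pi\|U).$$

Each value of $R$ has the same probability under every $p\in P$. After conditioning both experiments on that value, the priors are still $\Pi$ and $U$, and the law of $X$ given $p$ is still common to both. The same computation therefore applies to the conditioned experiments. Since $R$ is determined by $Y$, this conditioning does not change $K$. ∎

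### 4.3 Unseen symbols

Fix $(V,Y)$ with $\Phi_0>0$. For a function $g\ge0$, let $\bar g$ be its average over $R$, and let
$$\Gamma(g)=\sum_{x:N_x=0}d\big(\mathbb E[g(\theta_x)|V,Y],\ \bar g\big).$$
Set $\Gamma=0$ if $\Phi_0=0$. Subadditivity of $d$ gives $\Gamma(g+g')\le\Gamma(g)+\Gamma(g')$. Joint convexity gives $G_0\le\mathbb E\,\Gamma(\mathrm{id})$.

We use the inequality of Carlen, Lieb and Loss [6]: for a uniformly random permutation $\sigma$ of a finite set and nonnegative functions $f_x$,
$$\mathbb E\prod_xf_x(\sigma(x))\le\prod_x\big(\mathbb Ef_x(\sigma(x))^2\big)^{1/2}.\tag{5}$$

**Lemma 9.** *(i) If $0\le g\le1$, then $\Gamma(g)\le2K$.*

*(ii) If $g$ takes values in $\{0,1,\dots,h\}$ on $R$ and is nonzero on at most $n$ elements of $R$, then $\Gamma(g)\le hK+h^2\log(e\sqrt n)$.*

*Proof.* Let $\mu$ be the law of $Y'$ given $(V,Y)$, and let $\upsilon$ be the uniform law on arrangements of $R$. Thus $K=D(\mu\|\upsilon)$. Denote their marginals by $\mu_x$ and $\upsilon_x$.

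(i) Take $f_x=\sqrt{\mu_x/\upsilon_x}$. By the variational formula for KL divergence and (5),
$$\tfrac12\sum_xD(\mu_x\|\upsilon_x)=\mathbb E_\mu\log\prod_xf_x\le K+\log\mathbb E_\upsilon\prod_xf_x\le K.$$
Now apply Lemma 6 with $\eta=1$.

(ii) Let $g$ equal $j$ on $k_j$ elements of $R$, and let $\nu(j)=k_j/\Phi_0$. Under $\upsilon$, the vector $(g(\theta_x))_x$ is an i.i.d. sample from $\nu$ conditioned on having type $\nu$. The conditioning event has probability
$$\frac{\prod_{j=0}^h\mathrm{poi}(k_j;k_j)}{\mathrm{poi}(\Phi_0;\Phi_0)}\ge\prod_{j=1}^h\mathrm{poi}(k_j;k_j)\ge(e\sqrt n)^{-h}.$$
Under $\mu$, this vector therefore has divergence at most $K+h\log(e\sqrt n)$ from the i.i.d. law. The divergence from a product law is at least the sum of the marginal divergences. Lemma 6 with $\eta=h$ completes the proof. ∎

**Lemma 10.** *$G_0\le(\Lambda+\log\Lambda)\,b_0+10b+O(\log^3n)$.*

*Proof.* Let $L_0=\Lambda+\log\Lambda$. Note that at most $n$ symbols have $\theta_x\ge1$.

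Suppose first that $L_0\ge\log n$. Let $H$ be the integer part of the largest element of $R$, with $H=0$ if $R$ is empty. Splitting $\theta$ into its integer and fractional parts, Lemma 9 gives
$$\Gamma(\mathrm{id})\le(H+2)K+H^2\log(e\sqrt n).$$
By the union bound, $\Pr(H\ge v)\le ne^{-v}$ for $v\ge1$. Hence $\mathbb E(H-\log n)^+\le1$ and $\mathbb EH^2=O(\log^2n)$. Since $H$ is a function of $R$, Lemma 8 gives $\mathbb E[HK]\le b_0\log n+b$. The claim follows in this case.

Suppose now that $L_0<\log n$. Then $k$ is finite and $\Lambda\ge\log(n\kappa/b)$. Let $g(\theta)=\theta\,1_{\theta>L_0}$. As above,
$$\Gamma(\mathrm{id}-g)\le(L_0+2)K+L_0^2\log(e\sqrt n).$$
By (4), replacing $\bar g$ by any $c>0$ can only increase $\Gamma(g)$. By convexity, then, $\Gamma(g)\le\sum_{x:N_x=0}d(g(\theta_x),c)$. Take $c=ne^{-L_0}/k$. For $\theta>L_0\ge1$ we have $\log(\theta/c)\le\log\theta+L_0+\kappa\le3\kappa\theta$. Hence
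$$\mathbb E\,\Gamma(g)\le kc+3\kappa\sum_{x:\theta_x>L_0}\theta_x^2e^{-\theta_x}\le4n\kappa L_0e^{-L_0}\le\frac{4bL_0}{\Lambda}\le8b.$$
Adding the two parts proves the claim. ∎

### 4.4 Near-independence of the seen symbols

Let $\delta=(\log^2n/n)^{1/3}$. Round each $\theta_x$ down to a *level* $Z_x$ as follows.

- If $\theta_x<1/n$, then $Z_x=0$.
- If $1/n\le\theta_x\le\delta^{-2}$, then $Z_x$ is the largest number $e^{j\delta}/n$, $j=0,1,\dots$, that does not exceed $\theta_x$.
- If $\theta_x>\delta^{-2}$, then $Z_x=\theta_x$.

Then
$$0\le\sqrt{\theta_x}-\sqrt{Z_x}\le1,\qquad\text{and}\qquad\theta_x\le e^\delta Z_x\ \text{ if }Z_x>0.\tag{6}$$
Let $k_z$ be the number of symbols at level $z$. For the levels that occur, define
$$\psi(z,t)=k_z\,\mathrm{poi}(z;t)\quad(z>0),\qquad\psi(0,t)=\sum_{x:Z_x=0}\mathrm{poi}(\theta_x;t).$$
For $t\ge1$, let $\nu_t$ be the distribution on levels that is proportional to $\psi(\cdot,t)$. These quantities are the same for all $p\in P$.

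**Lemma 11.**
$$\mathbb E\sum_{x:N_x\ge1}D(\Pr\nolimits_{Z_x|V}\|\nu_{N_x})\le b_1+O(n\delta^2).$$

*Proof.* Let $Z=(Z_x)_{x:N_x\ge1}$, and let $\nu_X$ be the product of the $\nu_{N_x}$ over the seen symbols. The left side is at most
$$\mathbb E\,D(\Pr\nolimits_{Z|V}\|\nu_X)=\mathbb E\,D(\Pr\nolimits_{Z|V}\|Q_{Z|X})+\mathbb E\log\frac{Q(Z|X)}{\nu_X(Z)}.\tag{7}$$
The first term on the right is at most $b_1$, because $Z$ is a function of $Y$.

For the second term, let $T_{z,t}$ be the number of symbols with level $z$ and count $t\ge1$. The column sums of the table $T$ are $\Phi=(\Phi_t)_{t\ge1}$. Let $Q^*$ be the law of a table with independent Poisson entries of means $\psi(z,t)$.

By symmetry, both $Q(\cdot|X)$ and $\nu_X$ are uniform on the vectors $Z$ that have a given table. Under $Q$, the law of $T$ given $X$ depends only on $\Phi$. Under $\nu_X$, the columns of $T$ are independent multinomials, so $T$ has law $Q^*(\cdot|\Phi)$. Thus
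$$\frac{Q(Z|X)}{\nu_X(Z)}=\frac{Q(T|\Phi)}{Q^*(T|\Phi)}.$$
The table has the same law $Q_T$ under every $p\in P$. By the chain rule, the second term in (7) is at most $D(Q_T\|Q^*)$.

To bound this divergence, fix $p\in P$. Extend both $T$ and $Q^*$ by the entries $(z,0)$ for $z>0$, which can only increase it. Consider an intermediate experiment $Q'$ in which the symbols are independent and behave as follows.

- A symbol with $Z_x>0$ has a Poisson count with mean $Z_x$.
- A symbol with $Z_x=0$ generates a Poisson process on $\{1,2,\dots\}$ with intensity $\mathrm{poi}(\theta_x;\cdot)$. Each of its points $t$ adds one to $T_{0,t}$.

For symbols of the second kind, we identify a true count $t\ge1$ with a single point at $t$, and a count of zero with the empty configuration.

Under $Q'$ the rows of $T$ are independent. Row $0$ has the same law as under $Q^*$. Row $z>0$ has its law under $Q^*$ conditioned on summing to $k_z$. Hence
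$$D(Q_T\|Q^*)\le D(Q_T\|Q'_T)+\sum_{z>0}\log(e\sqrt{k_z}).$$
There are at most $1+2\delta^{-1}\log n$ levels in $(0,\delta^{-2}]$, and each has $k_z\le n^2$. The higher levels contribute at most $\sum_{z>\delta^{-2}}k_z\le n\delta^2$. Since $\delta^{-1}\log^2n=n\delta^2$, the sum is $O(n\delta^2)$.

Finally, by data processing and (3),
$$D(Q_T\|Q'_T)\le\log(e\sqrt n)+\sum_x\mathbb E\log\frac{\mathrm{poi}(\theta_x;N_x)}{Q'_x(N_x)}.$$
If $Z_x>0$, the summand equals $d(\theta_x,Z_x)\le\theta_x\delta^2/2$, because $\mathbb EN_x=\theta_x$. If $Z_x=0$, the logarithm equals $1-e^{-\theta_x}\le\theta_x$ when $N_x\ge1$, and is nonpositive when $N_x=0$. The summand is then at most $\theta_x^2\le\theta_x/n$. The total is at most $\log(e\sqrt n)+n\delta^2/2+1=O(n\delta^2)$. ∎

### 4.5 Seen symbols

**Lemma 12.** *The constants $a_t$ can be chosen so that*
$$G_1\le(\Lambda+O(\sqrt\Lambda))\,b_1+O(b)+O(n^{1/3}\log^{7/3}n).$$

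*Proof.* Let $L=\Lambda/2+2\log\Lambda+1$. Then $1\le L\le\log n$. Since $ne^{-\Lambda/2}\le b$, we also have $nL^2e^{-L}=O(b)$.

For $t\ge1$, let $B_t$ be the set of levels of the symbols that satisfy $d(t-1,\theta_x)\le L$. This set is the same for all $p\in P$. The identity
$$d(u,\theta)+d(u,\theta')=2d(u,\sqrt{\theta\theta'})+(\sqrt\theta-\sqrt{\theta'})^2$$
and (6) show that any $z,z'\in B_t$ satisfy
$$(\sqrt z-\sqrt{z'})^2\le\eta\overset{\rm def}{=}(\sqrt{2L}+1)^2=\Lambda+O(\sqrt\Lambda).$$

Let $c_t$ be the mean of $\nu_t(\cdot|B_t)$. If $\nu_t(B_t)=0$, then almost surely no symbol with count $t$ has its level in $B_t$, and we set $c_t=t-1$. Choose $a_t=c_t+e^{-L}$. By Lemma 5(i) and (6),
$$|\sqrt{a_t}-\sqrt{t-1}|\le\sqrt L+2.\tag{8}$$

Fix $V$ and a symbol $x$ with count $t\ge1$. Let $E$ be the event $\{Z_x\in B_t\}$ and let $w=\Pr(E|V)$. By convexity,
$$d(m_x,a_t)\le w\,d(\mathbb E[\theta_x|V,E],a_t)+\mathbb E[1_{E^c}\,d(\theta_x,a_t)\,|\,V].\tag{9}$$

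*The first term of (9).* Assume $w>0$. Let $u=\mathbb E[Z_x|V,E]$ and $\gamma=1/\log n$. By (6), $\mathbb E[\theta_x|V,E]=u'+u''$, where $u\le u'\le e^\delta u$ and $0\le u''\le1/n\le e^{-L}$. Hence
$$
\begin{aligned}
w\,d(u'+u'',a_t)&\overset{(a)}{\le}w\,d(u',c_t)+e^{-L}\\
&\overset{(b)}{\le}(1+\gamma)\,w\,d(u,c_t)+8\delta^2m_x/\gamma+e^{-L}\\
&\overset{(c)}{\le}(1+\gamma)\,\eta\,D(\Pr\nolimits_{Z_x|V}\|\nu_t)+8\delta^2m_x/\gamma+e^{-L}.
\end{aligned}
$$
Step $(a)$ is subadditivity. Step $(b)$ uses Lemma 5(ii) and $wu\le m_x$. Step $(c)$ uses Lemma 6 on $B_t$, and the chain rule in the form $w\,D(\Pr_{Z_x|V,E}\|\nu_t(\cdot|B_t))\le D(\Pr_{Z_x|V}\|\nu_t)$.

We have $\sum_xm_x=n$, and the expected number of seen symbols is at most $n$. By Lemma 11, the first terms have total expectation at most
$$(1+\gamma)\eta\,\big(b_1+O(n\delta^2)\big)+8n\delta^2\log n+ne^{-L}.$$

*The second term of (9).* On $E^c$ we have $\xi\overset{\rm def}{=}d(t-1,\theta_x)>L$. By Lemma 5(i) and (8), $|\sqrt{\theta_x}-\sqrt{a_t}|\le4\sqrt\xi$. Since $a_t\ge e^{-L}$, this gives $\theta_x/a_t\le25\,\xi e^L$. Applying Lemma 5(i) again gives $d(\theta_x,a_t)\le144\,\xi^2$.

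Now condition on $p$. Let $N'$ be binomial with parameters $(n-1,p_x)$, or Poisson with mean $\theta_x$, according to the sampling model. For $t\ge1$,
$$\Pr(N_x=t)=\frac{\theta_x}{t}\Pr(N'=t-1)\le\theta_x\Pr(N'=t-1).$$
In both models $\mathbb Ee^{sN'}\le\exp(\theta_x(e^s-1)+1)$ for all real $s$. The Chernoff bound on each tail gives $\Pr(d(N',\theta_x)>v)\le2e^{1-v}$. The second terms therefore have total expectation
$$\sum_x\theta_x\cdot O(L^2e^{-L})=O(b).$$

The lemma follows, since $\gamma\eta=O(1)$, $\eta=O(\log n)$ and $n\delta^2=n^{1/3}\log^{4/3}n$. ∎

Substituting Lemmas 10 and 12 in Lemma 7, and using $b_0+b_1\le b$, proves the upper bound in Theorem 1.

## 5 Lower bounds

### 5.1 Advice about unseen symbols

In the first construction, the oracle confines the support to an error-correcting code. The sample then determines the missing symbols, as in Slepian-Wolf coding [19].

To make every part large we use the Hajnal-Szemerédi theorem [9]. It states that a graph of maximum degree $D$ has a proper coloring with $D+1$ colors whose class sizes differ by at most one.

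**Lemma 13.** *Suppose that $k\ge n$, $b\ge n^{1/3}$ and $\kappa\gg\Lambda_0\gg1$. Then some class $P$ on at most $k$ symbols can be partitioned into parts $A$ that all satisfy*
$$|A|\ge e^{-b}|P|\qquad\text{and}\qquad r_n(A)\le r_n(P)-(1-o(1))\frac{b\Lambda_0}{n}.$$

*Proof.* Fix a small $\gamma>0$. Let $r_0=\max(b/\kappa,\log^2n)$ and $s=b/r_0$. Then $\log(n/r_0)\sim\Lambda_0$, and $s=\min(\kappa,b/\log^2n)\gg\Lambda_0$. Let $a$ solve $ae^a=n/r_0$, so that $a\sim\Lambda_0$. Set
$$m=\lceil n/a\rceil,\qquad k'=\lfloor ne^{(1-\gamma)s}\rfloor.$$
Since $k\ge ne^\kappa/4$, we have $2m\le k'\le k$ for large $n$. Let $P$ consist of the uniform distributions on the $m$-element subsets of $[k']$.

Let $J$ be the number of symbols in the support that are missing from the sample. Its mean is $\mu\sim me^{-n/m}\sim r_0$, and its variance is at most $\mu$. Let $r=\lceil\mu+\mu^{2/3}\rceil$. By Chebyshev's inequality,
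$$\mathbb E[J\,1_{J\le r}]\sim r\sim r_0.$$

Join two supports by an edge if they share at least $m-r$ symbols. The degree $D$ of this graph satisfies $D+1\le\binom mr\binom{k'}r$. Take the parts to be the color classes given by the Hajnal-Szemerédi theorem. Each has size at least $|P|/(2(D+1))$, so
$$\log\frac{|P|}{|A|}\le r\log\frac{2e^2mk'}{r^2}=r\big((1-\gamma)s+O(\Lambda_0)\big)=(1-\gamma+o(1))\,b\le b.$$

Given $A$, use the following estimator. If at least $m-r$ symbols are seen, output the member of $A$ whose support contains them. For $p\in A$ this member is unique and equals $p$. Otherwise output $q^P$.

On a sample with $1\le J\le r$, this estimator has loss zero, while $q^P$ has loss
$$\frac Jm\log\frac{k'-m+J}{J}\ge\frac Jm\log\frac{k'}{2r}.$$
On all other samples the two losses are equal. By (1),
$$r_n(P)-r_n(A)\ge\frac{\mathbb E[J\,1_{J\le r}]}{m}\log\frac{k'}{2r}=(1-\gamma+o(1))\frac{r_0s}{m}=(1-\gamma+o(1))\frac{b\Lambda_0}{n}.$$
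Letting $\gamma$ tend to zero slowly proves the lemma. ∎

### 5.2 Advice about seen symbols

The second construction has two nearby probability values. The oracle spends its advice on the symbols whose counts are about equally likely under both.

**Lemma 14.** *If $n^{1/3}\le b\ll n$, then $\alpha_n(n,b)\ge(1-o(1))\,b\Lambda_1/n$.*

*Proof.* Let $\ell=\log(n/b)$ and fix a small $\gamma>0$. Set
$$h=\Big\lfloor\frac{n}{2\ell^2}\Big\rfloor,\qquad\tau=\frac{n}{2h}\sim\ell^2,\qquad s=\sqrt{\frac{2(1-\gamma)\ell}{\tau}}\to0.$$
Let $P$ be the class with $h$ symbols at each of the values $\theta_\pm=\tau(1\pm s)$, and let $\Pi=U$. Define
$$t=\Big\lfloor 2\tau s\Big/\log\frac{1+s}{1-s}\Big\rfloor=\tau(1+O(s^2)),\qquad f_\pm=\mathrm{poi}(\theta_\pm;t).$$
Then $\log(f_+/f_-)=O(s)$ and $d(t,\theta_\pm)\sim\tau s^2/2=(1-\gamma)\ell$. Since $f_\pm\ge e^{-d(t,\theta_\pm)}/(e\sqrt t)$,
$$g\overset{\rm def}{=}\lfloor h(f_++f_-)/4\rfloor\ge b\,e^{(\gamma-o(1))\ell}\gg b.$$

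If at least $2g$ symbols have count $t$, arrange the first $2g$ of them in consecutive pairs $(x_i,y_i)$, and put
$$u_i=\frac{\theta_{x_i}-\theta_{y_i}}{2\tau s}\in\{-1,0,1\}.$$
Call $(p,X)$ *good* if these pairs exist and $\|u\|^2\ge(1-\gamma)g/2$.

To bound the probability of being good, first assign the values $\theta_\pm$ by independent fair coins and draw independent Poisson counts. The number of symbols with count $t$ is then binomial with mean at least $4g$. Given the counts, $\|u\|^2$ is binomial with parameters $g$ and $1/2-o(1)$. So the failure probability is $e^{-\Omega(g)}$.

Our experiment is obtained from this one by conditioning on exactly $h$ plus signs and, for a fixed sample size, on a total count of $n$. That event has probability $\Omega(1/n)$. Since $g\ge n^{1/3}$, the pair $(p,X)$ is good with probability $1-o(1)$.

Let $\omega=s\sqrt{b/g}$, which tends to zero. For $v\in\{-1,1\}^g$, obtain $q^v$ from $q^P$ by multiplying the probability of $x_i$ by $1+\omega v_i$ and that of $y_i$ by $1-\omega v_i$. If the pairs do not exist, set $q^v=q^P$. Since $q^P$ is natural, $q^v$ is a distribution. When the pairs exist,
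$$
\begin{aligned}
n\big(D(p\|q^P)-D(p\|q^v)\big)&=\sum_i\Big((\theta_{x_i}-\theta_{y_i})\,v_i\operatorname{artanh}\omega+\frac{\theta_{x_i}+\theta_{y_i}}2\log(1-\omega^2)\Big)\\
&\ge2\tau s\,\langle u,v\rangle\operatorname{artanh}\omega-(1+o(1))\,\tau g\omega^2.
\end{aligned}\tag{10}
$$

Let the list consist of $q^P$ and the estimators $q^v$ for $\lfloor e^b\rfloor-1$ independent uniform vectors $v$. For good $(p,X)$ and a uniform $v$,
$$\Pr\big(\langle u,v\rangle\ge(1-\gamma)\sqrt{bg}\big)\ge\Pr\big(\langle u,v\rangle\ge\sqrt{2(1-\gamma)b}\,\|u\|\big)\ge e^{-(1-\gamma+o(1))b}.$$
The last step is Stirling's formula applied to a single binomial term. It holds uniformly over good pairs, because $\log n\ll b\ll\|u\|^2\le n$.

Hence there is a fixed list such that, with probability $1-o(1)$ over $(p,X)$, some listed $v$ has $\langle u,v\rangle\ge(1-\gamma)\sqrt{bg}$. For that $v$, the right side of (10) is at least
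$$(1-2\gamma-o(1))\,\tau s^2b=2(1-\gamma)(1-2\gamma-o(1))\,\ell b.$$
In all other cases the best listed estimator is no worse than $q^P$. Letting $\gamma\to0$ proves the lemma. ∎

### 5.3 Proof of Theorem 1

It remains to prove the asymptotic equality. The additive term in the upper bound is $o(b\Lambda/n)$. Indeed, if $b\le\sqrt n$ then $\Lambda\ge\log n$ and $b\gg n^{1/3}\log^{4/3}n$, while otherwise $b\Lambda\ge\sqrt n$.

For the lower bound, pass to a subsequence on which $\Lambda=\Lambda_1$ or $\Lambda=\Lambda_0$. In the first case apply Lemma 14. In the second case,
$$\log\kappa\ge\Lambda_0-\log\frac nb\ge\frac{\Lambda_0}{2},$$
so $\kappa\gg\Lambda_0$ and Lemma 13 applies. The uniform prior on one part, with the estimator for that part, is an oracle of size at most $b$ with the required advantage. ∎

## 6 Proofs of Theorems 2 and 3

Fix $\beta>0$ and let $b_\beta=\beta n\varepsilon/\lambda$. In regime (R1), $b_\beta\gg\sqrt n$ and $\Lambda=\Lambda_0=\log n$. In regime (R2), $\Lambda_1=O(\log\lambda)$ and $\Lambda=\Lambda_0\sim\lambda\ll\kappa$. In both regimes, Theorem 1 gives
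$$\alpha_n(k,b_\beta)=(\beta+o(1))\,\varepsilon.\tag{11}$$
Lemma 13 gives a class $P$ partitioned into parts $A$ with
$$|A|\ge e^{-b_\beta}|P|,\qquad r_n(A)\le r_n(P)-(\beta-o(1))\,\varepsilon.\tag{12}$$

*Proof of Theorem 2.* Suppose that $q$ beats $q^*$ by $\varepsilon$ on a set $E\subseteq P$ with $|E|=e^{-b}|P|$. Every $p\in E$ satisfies $r_n(q,p)\le r_n(P)+\rho_n-\varepsilon$. The uniform prior on $E$ and the single estimator $q$ form an oracle of size $b$. Hence
$$\alpha_n(k,b)\ge\varepsilon-\rho_n=(1-o(1))\,\varepsilon.$$
In (R1) and (R2), Equation (11) then forces $b>b_\beta$ for every fixed $\beta<1$ and large $n$. For the last statement of the theorem, apply instead the upper bound in Theorem 1 at $b+n^{1/3}$, where $\Lambda\le\frac43\log n$.

For the matching bound, fix $\beta>1$ and take $P$ as in (12). The function $p\mapsto r_n(P)+\rho_n-r_n(q^*,p)$ is nonnegative on $P$, and by (1) its average is at most $\rho_n$. By Markov's inequality, $r_n(q^*,p)\ge r_n(P)-\rho_n$ on at least half of $P$, and hence on at least half of some part $A$. For large $n$, the estimator for $A$ beats $q^*$ by $\varepsilon$ on those distributions. Thus $F_n(k,\varepsilon)\ge e^{-b_\beta}/2$, and letting $\beta\downarrow1$ completes the proof. ∎

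*Proof of Theorem 3.* Let $p$ belong to the part $A$ and to the class $P$. The uniform prior on $A\cap P$, together with any single estimator, is an oracle of size at most $b$. Therefore
$$r_n(q^*,p)\le r_n(P)+\rho_n\le r_n(A\cap P)+\alpha_n(k,b)+\rho_n\le r_n(A)+\alpha_n(k,b)+\rho_n.$$
This is the first statement. With (11) it gives $\bar r_n(k,n\varepsilon/\lambda)\le(1+o(1))\varepsilon$.

Conversely, split the class $P$ as in (12) with $\beta=1$, and leave the other classes whole. The resulting partition is $(n\varepsilon/\lambda)$-coarse. Every estimator has loss at least $r_n(P)$ at some $p\in P$, and hence has regret at least $(1-o(1))\varepsilon$ on the part containing $p$.

Finally, by [16], in either sampling model there is an estimator with $\rho_n\to0$ uniformly in $k$. So for $k\gg n$ we have $\bar r_n(k,n\varepsilon/\lambda)\to\varepsilon$ for every fixed $\varepsilon>0$. The last statement follows because $\bar r_n(k,b)$ is nondecreasing in $b$. ∎
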